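\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Codes with Optimal Redundancy and Syndrome Decoding\\ in Time Independent of the Block Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
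A basic task in coding theory is to locate $K$ errors quickly from a short syndrome. Cheraghchi and Ribeiro gave binary linear codes of length $N$ with redundancy $O(K\log^2N)$ and syndrome decoding time $O(K\log K\cdot\log N)$. We construct binary linear codes with redundancy $O(K\log N)$ and a deterministic syndrome decoder that runs in time $K(\log K)^{O(1)}$ on the word RAM, with no dependence on $N$. The redundancy is optimal up to a constant factor for $K\le N^{1-\Omega(1)}$, and the time is optimal up to a power of $\log K$. The same codes have a zero-error randomized decoder with expected time $K\log^2K\cdot\log^{O(1)}(2+\log N/\log K)$, which is within the earlier bound for every $K$. The main tool is a deterministic, nearly linear time procedure that reassembles words from unlabeled pieces held by the vertices of a two-dimensional expander.
\end{abstract}

\section{Introduction}\label{sec:intro}

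Let $H$ be the parity-check matrix of a binary linear code of length $N$ that corrects $K$ errors. In \emph{syndrome decoding} we are given $He$ for an arbitrary vector $e$ of weight at most $K$, and we must list the support of $e$. The same problem goes by the names of exact for-all sparse recovery over $\F_2$ and deterministic set reconciliation. In \emph{full decoding} the input is the corrupted codeword.

Two resources are of interest. The first is the \emph{redundancy}, the number of rows of $H$, which by counting is at least $K\log(N/K)$. The second is the decoding time. A syndrome of $O(K\log N)$ bits occupies $O(K)$ machine words, and so does the answer. Nothing obvious therefore forces the time to grow with $N$. It does grow with $N$ for the earlier worst-case decoders that we know of, including those that use more redundancy. We show that this dependence can be removed while the redundancy stays $O(K\log N)$ and the time stays nearly linear in $K$.

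\subsection{Related Work}

Cheraghchi and Ribeiro~\cite{CR}, building on~\cite{BGIKS}, bitmask the adjacency matrix of a random unbalanced expander. They obtain redundancy $O(K\log^2N)$, deterministic and randomized syndrome decoding in time $O(K\log K\cdot\log N)$, and full decoding in time $O(N\log K\cdot\log N)$. Their decoders work over every field.

BCH codes have redundancy $K\lceil\log(N+1)\rceil$ and admit sublinear syndrome decoding~\cite{DORS}. The expensive step is to find the roots of a polynomial of degree $K$ over a field with about $N$ elements. Methods based on squaring or on Graeffe transforms~\cite{Pet,GHL15,GHL16} make $\Theta(\log N)$ passes over the polynomial. Combining~\cite{KS} with the modular composition algorithm of Kedlaya and Umans~\cite{KU} gives a randomized decoder that uses $(K\log N)^{1+o(1)}$ bit operations. This route needs about $\log\log N$ modular compositions, and we know of no way to perform even one of them at cost $K(\log K)^{O(1)}$; see~\cite{NSSV} for recent progress. Gilbert, Li, Porat, and Strauss~\cite{GLPS} solve the harder approximate problem over the reals with $O(K\log N)$ measurements in time $K^{1+\beta}(\log N)^{O(1)}$, for any constant $\beta>0$.

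The problem is different when $H$ is random and need only work for each fixed $e$ with high probability. Invertible Bloom lookup tables~\cite{GM11} then decode in time $O(K)$, and Liu, Xu, Yang, and Zhou~\cite{LXYZ} recently came very close to the counting bound. Such matrices need not correct every pattern of $K$ errors. The two deterministic schemes that~\cite{LXYZ} compares with, and uses as subroutines, are BCH codes and the codes of~\cite{CR}.

\subsection{Contributions and Techniques}

Throughout the paper we write
\[
\ell=\log\Big(2+\min\Big\{K,\frac{\log N}{\log K}\Big\}\Big).
\]
This quantity is both $O(\log K)$ and $O(\log\log N)$, and it is constant when $K=N^{\Omega(1)}$.

\begin{thm}\label{thm:main}
For all $2\le K\le N$ there is a binary matrix $H$ with $N$ columns and $O(K\log N)$ rows such that every $K$-sparse $e\in\F_2^N$ can be recovered from $He$
\begin{enumerate}
\item deterministically, in time $K\log^3K\cdot\ell^{O(1)}$, which is $K(\log K)^{O(1)}$;
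\item by a randomized algorithm that never errs, in expected time $K\log^2K\cdot\ell^{O(1)}$.
\end{enumerate}
The matrix and the decoder's tables can be sampled in time polynomial in $N$, with success probability at least $1-1/N$. All implied constants are absolute.
\end{thm}

Table~\ref{table:compare} compares this with earlier results. We save a factor $\log N$ in redundancy over~\cite{CR} for every $K$. Since $\ell^{O(1)}=O(\log N/\log K)$, our randomized time is always $O(K\log K\cdot\log N)$, and it is of smaller order whenever $K=N^{o(1)}$. Our deterministic time is of smaller order when $\log K\le(\log N)^{1/2-\Omega(1)}$. When $\log K\le(\log N)^{1/3-\Omega(1)}$, it is even $o(K\log N)$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Redundancy & Decoding time & Deterministic?\\ \hline
\cite{CR} & $K\log^2N$ & $K\log K\cdot\log N$ & Y\\ \hline
BCH, Graeffe transforms & $K\log N$ & $K(\log K)^{O(1)}\log N$ field operations & Y\\ \hline
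BCH, \cite{KS,KU} & $K\log N$ & $(K\log N)^{1+o(1)}$ bit operations & N\\ \hline
Theorem~\ref{thm:det} & $K\log N$ & $K\log^3K\cdot\ell^{O(1)}$ & Y\\ \hline
Theorem~\ref{thm:rand} & $K\log N$ & $K\log^2K\cdot\ell^{O(1)}$ & N\\ \hline
\end{tabular}
\caption{Worst-case syndrome decoding of binary codes, with constant factors omitted.}\label{table:compare}
\end{table}

The result has limits. It is proved for $\F_2$ only, and its constants are far too large for practical use. The matrix is sampled, as it is in the main theorem of~\cite{CR}. For $K=N^{\Omega(1)}$ we claim no gain over BCH codes.

\begin{remark}\label{rem:model}
We use the word RAM with words of $\Theta(\log N)$ bits, and the syndrome is given in $O(K)$ words. The decoder reads precomputed tables of $O(N)$ words. The decoder of~\cite{CR} likewise reads integers at unit cost, from tables with $\Theta(N\log N)$ entries. If the syndrome arrives one bit per cell, packing it adds $O(K\log N)$ to our bounds. Packing alone does not remove the factor $\log N$ from the earlier deterministic decoders: that of~\cite{CR} updates $\Theta(\log N)$ scattered cells for each index it finds, and the BCH decoder already uses a whole word per field element.
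\end{remark}

Here is the construction in outline. Each position receives a random label of $O(\log N)$ bits, written as short symbols on the edges of a small graph. A vertex sees the symbols on its own edges, which we call a \emph{record}, and stores a Goppa syndrome~\cite{Gop} of the records of the error positions. Records are short, so these syndromes live in a small field where root finding is cheap. One field element per vertex fits in $O(1)$ words, so all vertices can be decoded at once.

It remains to decide which records belong to the same position. Linking short pieces along an expander is an idea of~\cite{GLPS} and of Larsen, Nelson, Nguyen, and Thorup~\cite{LNNT}. Equal records cancel over $\F_2$, and so a constant fraction of the links of a position may lead to records of other positions. False links are handled in~\cite{LNNT} by spectral clustering. We need a method that is deterministic, has nearly linear cost, and accesses memory in a fixed pattern. We first route records reliably on a two-dimensional expander, using a variant of the link-to-link protocol of Bafna, Minzer, and Vyas~\cite{BMV}. Routing on such complexes was also used for local list decoding in~\cite{DHIP}. Since any fixed starting vertex may be corrupted, we then grow partial labels from all vertices at once, and remove duplicates at every scale. This step uses a pruning rule in the spirit of Upfal~\cite{Upf}.

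\subsection{Organization}

Section~\ref{sec:prelims} collects facts about expanders and polynomial arithmetic. Section~\ref{sec:link} gives the linking procedure. Section~\ref{sec:code} defines the code and analyzes its decoders.

\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}

Let $[N]=\{0,\dots,N-1\}$. Logarithms are to base $2$, and $\lg k$ abbreviates $\log(2k)$. The letter $k$ always denotes a power of two. The \emph{density} of a subset is its relative size, and norms and inner products of functions refer to the uniform probability measure. The \emph{majority} of a list is the value that fills more than half of it, or a special symbol $\bot$ if there is none.

\subsection{Expander Graphs}

There is an absolute constant $d$ such that, for every power of two $s$, there are permutations $\pi_1,\dots,\pi_d$ of $[s]$ whose average, as an operator, has norm at most $1/100$ on functions of mean zero. To get them, split a power of a bounded-degree expander into perfect matchings; see~\cite{HLW}. The size $s$ will be clear from context. Chebyshev's inequality and the expander mixing lemma give the two parts of the next lemma.

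\begin{lem}\label{lem:sample}
Let $\cX\subseteq[s]$ have density $\beta$, and let $\rho>0$.
\begin{enumerate}
\item The points $a$ with $\pi_i(a)\in\cX$ for at least $(\beta+\rho)d$ indices $i$ have density at most $10^{-4}\beta/\rho^2$.
\item If $\cX\ne\emptyset$ and every $a\in\cX$ has $\pi_i(a)\in\cX$ for at least $\rho d$ indices $i$, then $\beta\ge\rho-1/100$.
\end{enumerate}
\end{lem}

The \emph{link} $G_v$ of a vertex $v$ of a graph $G$ is the graph induced on the neighbors of $v$.

\begin{thm}[\cite{LSV,LM,Opp}]\label{thm:hdx}
There is an absolute constant $r_0$ such that, for every odd prime $q$ and every integer $r\ge r_0$, there is an explicit connected simple graph $G=(\cV,\cE)$ with $q^{8r}/2\le|\cV|\le q^{8r}$ in which every link is the point--line incidence graph of the projective plane of order $q$. The second largest eigenvalue of its normalized adjacency matrix is at most $\lambda=2/\sqrt q$.
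\end{thm}

This is the Cayley graph of $\mathrm{PGL}_3(\F_{q^r})$ from~\cite[Theorem 1.1]{LSV}. Its injectivity radius is $\Omega(r)$~\cite{LM}, so its links are those of the building that covers it. The eigenvalue bound follows from the spectrum of the links by the trickling-down theorem~\cite{Opp}.

We write $m=|\cV|$ and $D=|\cE|$. The degree of $G$ is $\Delta=2(q^2+q+1)$. For an edge $uv$, let $\Gamma(uv)$ be the set of the $q+1$ common neighbors of $u$ and $v$. It is the neighborhood of $u$ in $G_v$, and also that of $v$ in $G_u$. Each link is bipartite, and on either side the square of its adjacency matrix is $qI+J$, where $J$ is the all-ones matrix. This has two consequences.
\begin{itemize}
\item[(P1)] Apart from the simple eigenvalues $\pm1$, the normalized eigenvalues of a link are at most $q^{-1/2}$ in absolute value.
\item[(P2)] Two vertices on opposite sides are joined by $q+1$ or $2q+1$ walks of length $3$. Hence, for each $j\ge3$, the number of walks of length $j$ varies by a factor of at most $2$ over pairs of endpoints of the right parity.
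\end{itemize}

\subsection{Oblivious Programs and Polynomial Arithmetic}\label{sec:oblivious}

Let $\F=\F_{2^b}$. An \emph{oblivious program} is a fixed sequence of instructions on registers of $\Theta(b)$ bits. The instructions are arithmetic in $\F$ (with $0^{-1}=0$), fixed $\F_2$-affine maps, integer addition and comparison, and selection of one of two registers according to a flag. Our choice of $b$ will ensure that all records, indices, and counters fit in a register.

Batcher's network~\cite{Bat} sorts $O(k)$ registers with $O(k\lg^2k)$ instructions. At the same cost we can \emph{look up} $O(k)$ keys in a list of $O(k)$ key--value pairs. To do so, sort the queries together with the list, copy the first value with each key to the queries that follow it, and sort back.

A \emph{row} is an array of $mq^{O(1)}$ registers, called its \emph{lanes}. A \emph{row operation} acts on $O(1)$ rows. It either executes one instruction in all lanes, or applies a fixed $\F_2$-affine map to the rows as a whole, or evaluates a fixed function of at most $2dm$ flag bits. The second kind includes any fixed copying or rearrangement of lanes. Lemma~\ref{lem:rows} will bound the time of a row operation.

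We represent polynomials by their values on $\F_2$-subspaces of $\F$. The following routines are standard; the first is the additive FFT~\cite{GM10,LCH}.

\begin{lem}\label{lem:poly}
Let $W\subsetneq\F$ be a subspace of size $2k$, given by a basis. There are oblivious programs for the following tasks.
\begin{enumerate}
\item Given the values of a polynomial of degree less than $2k$ on a coset of $W$, find its values on another coset, with $O(k\lg k)$ instructions.
\item Given $a_1,\dots,a_k\notin W$ and $\gamma_1,\dots,\gamma_k\in\F$, find $\sum_h\gamma_h/(z-a_h)$ for all $z\in W$, with $O(k\lg^2k)$ instructions.
\item Given the values on $W$ of a polynomial of degree less than $2k$, evaluate it at any $k$ points, with $O(k\lg^2k)$ instructions.
\end{enumerate}
\end{lem}
\begin{proof}
For the first task, let $\beta$ be a basis vector and put $Q(X)=X^2+\beta X$. Write the polynomial as $f=f_0(Q)+Xf_1(Q)$ with $\deg f_i<k$. The pair $f(z),f(z+\beta)$ and the pair $f_0(Q(z)),f_1(Q(z))$ determine each other in $O(1)$ instructions. Recurse twice on the subspace $Q(W)$, which has size $k$.

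For the second task, add the fractions along a binary tree. A node with $2^j$ leaves keeps its numerator and denominator as values on the span of the first $j+1$ basis vectors. To combine two nodes, double their domains by the first routine and work pointwise.

For the third task, note that the derivative of $\prod_{z\in W}(X-z)$ is constant. For $a\notin W$, Lagrange's formula applied to $f$ and to $1$ therefore gives
\[
f(a)=\Big(\sum_{z\in W}\frac{f(z)}{z-a}\Big)\Big/\Big(\sum_{z\in W}\frac1{z-a}\Big).
\]
Once the denominators in the tree are known, the second routine is a linear circuit in the $\gamma_h$. Its transpose computes sums of the displayed form at the same asymptotic cost~\cite{BLS}. Points that lie in $W$ are answered by a lookup, and are replaced by a dummy point outside $W$ in this computation.
\end{proof}

\section{Linking Records on a Two-Dimensional Expander}\label{sec:link}

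Fix a graph $G$ from Theorem~\ref{thm:hdx} and an alphabet $\Sigma$. A \emph{word} is an element of $\Sigma^\cE$. A \emph{record} at $v$ assigns a symbol to each edge at $v$, and $c|_v$ denotes the record of the word $c$ at $v$. Suppose that each vertex has a set $\cY_v$ of at most $k$ records. These sets are stored in $k$ rows, with one lane per vertex, and are padded with $\bot$.

\begin{defn}[Isolated word]\label{def:isolated}
An edge $uv$ is \emph{sound} for a word $c$ if, for both $w\in\{u,v\}$, the record $c|_w$ lies in $\cY_w$ and is the only member of $\cY_w$ with the symbol $c_{uv}$ on $uv$. Other edges are \emph{faulty}. The word is \emph{$\eps$-isolated} if at most $\eps D$ edges are faulty.
\end{defn}

Our goal is a list of $O(k)$ words that approximates every isolated word. Note that an $\eps$-isolated word has $c|_v\in\cY_v$ for all but at most $\eps m$ vertices.

For adjacent $u,v$, let $\tau_{uv}$ send a record at $u$ to the smallest member of $\cY_v$ with the same symbol on $uv$. It returns $\bot$ if there is none, or if its input is $\bot$. These maps do not depend on $c$, and $\tau_{uv}(c|_u)=c|_v$ whenever $uv$ is sound for $c$.

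Throughout this section $\eps\le2^{-25}$ is a constant, and we assume that $q$ is at least a sufficiently large constant times $(\log m/\eps)^2$.

\subsection{Routing Around Faulty Edges}

This subsection adapts the protocol of~\cite{BMV}. We give a full proof because we need the protocol as a circuit of a particular form.

Let $\cF\subseteq\cE$ have density at most $\eps$, and put $\theta=2^{-11}$. Let $\phi(v)$ be the fraction of the edges of $G_v$ that lie in $\cF$. For a neighbor $u$ of $v$, let $\phi(v,u)$ be the probability that the second edge of a random walk in $G_v$ from $u$ lies in $\cF$. Call an edge $uv$ \emph{light} if $\phi(u),\phi(v)\le\theta$ and $\phi(u,v),\phi(v,u)\le2\theta$. Although $\cF$ may have constant density, almost every edge is light.

\begin{lem}\label{lem:light}
All but an $O(q^{-1/2})$ fraction of the edges are light.
\end{lem}
\begin{proof}
Let $A$ and $A_w$ be the normalized adjacency operators of $G$ and $G_w$. Let $f$ be the indicator of $\{v:\phi(v)>\theta\}$, and let $\beta$ be its mean. Since $f$ and $Af$ are nonnegative,
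\[
2\|Af\|^2\le\langle f+Af,\,A(f+Af)\rangle\le(2\beta)^2+\lambda\|f+Af\|^2\le4\beta^2+4\lambda\beta.
\]
For an edge $wz$, let $\bar f(wz)$ be the mean of $f$ on $\Gamma(wz)$. This equals $(A_wf)(z)$, where $f$ is restricted to $G_w$. If $f$ has means $a$ and $a'$ on the two sides of $G_w$, then its projection to the eigenvalues $\pm1$ has squared norm $(a^2+a'^2)/2\le2(Af)(w)^2$. Using (P1) and averaging over $w$, we get
\[
\|\bar f\|^2\le2\|Af\|^2+\beta/q\le4\beta^2+5\lambda\beta.
\]
Counting triangles gives $\theta\beta\le\langle f,\phi\rangle=\langle\bar f,1_\cF\rangle\le\sqrt\eps\,\|\bar f\|$. As $\eps\le\theta^2/8$, it follows that $8\beta^2\le4\beta^2+5\lambda\beta$, and so $\beta\le2\lambda$.

Now fix $v$ with $\phi(v)\le\theta$. For a vertex $w$ of $G_v$, let $g(w)$ be the fraction of its edges in $G_v$ that lie in $\cF$. The function $g$ has mean $\phi(v)$ on each side, and $\phi(v,\cdot)=A_vg$. By (P1), $\|\phi(v,\cdot)-\phi(v)\|^2\le1/q$. Hence $\phi(v,u)>2\theta$ for at most a $1/(q\theta^2)$ fraction of the neighbors $u$.
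\end{proof}

A \emph{routing circuit} is built from the maps $\tau_{uv}$ and from majority gates of fan-in $q^{O(1)}$. Each wire belongs to a vertex $v$ and carries an element of $\cY_v\cup\{\bot\}$.

\begin{lem}\label{lem:route}
For every permutation $\pi$ of $\cV$ there are routing circuits $T_s$, for $s\in\cV$, of size $q^{O(1)}$ and depth $O(\log m)$, where $T_s$ has one input at $s$ and one output at $\pi(s)$. Their wiring depends only on $G$ and $\pi$. For every $\eps$-isolated word $c$, we have $T_s(c|_s)=c|_{\pi(s)}$ for all but at most $34\eps m$ vertices $s$.
\end{lem}
\begin{proof}
Let $\cF$ be the set of faulty edges of $c$. A \emph{state} on an edge $uv$ gives a value to each $w\in\Gamma(uv)$. It is \emph{good} if that value is $c|_w$ for at least $7/8$ of these $w$.

\emph{One move.} We turn a state on $uv$ into a state on $vu'$. Choose $t\in\{6,7\}$ of the right parity, and consider all walks $u,w,\dots,w',u'$ of length $t$ in $G_v$. Each walk carries the value at $w$ to $w'$ by applying $\tau$ along its $t-2$ inner edges. The new value at $w'$ is the majority of the values that it receives.

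Suppose that the old state is good and that $uv$ and $vu'$ are light. For an unconditioned random walk from $u$, the second edge is faulty with probability at most $2\theta$. After two steps, the law of the position is at most the uniform law on a side plus an atom of mass $1/q$. So each later edge is faulty with probability at most $\phi(v)+1/q\le2\theta$. The same bounds hold for a walk from $u'$.

Now take a uniformly random walk of length $t$ from $u$ to $u'$. By (P2), the law of its first $t-3$ steps is at most twice the unconditioned law. The same holds for its last $t-3$ steps, read backwards. These two parts cover the walk, so some inner edge is faulty with probability at most $5\cdot2\cdot2\theta=20\theta$.

By (P2) again, at most $1/4$ of the walks ending with a given $w'$ start with a wrong value. Thus $w'$ receives a wrong majority only if at least $1/4$ of its walks have a faulty inner edge. Each $w'$ accounts for at least a $1/(2(q+1))$ fraction of all walks. The fraction of wrong $w'$ is therefore at most $160\theta<1/8$, and the new state is good.

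\emph{One route.} A route is a walk $v_0,\dots,v_j$ in $G$. We copy the input at $v_0$ to $\Gamma(v_0v_1)$ by the maps $\tau$, move the state along the route, send all values on $\Gamma(v_{j-1}v_j)$ to $v_j$, and take the majority. Call an ordered adjacent pair $(s,u)$ \emph{blocked} if more than $1/8$ of the edges from $s$ to $\Gamma(su)$ are faulty. By Markov's inequality, at most an $8\eps$ fraction of the pairs are blocked. The route maps $c|_{v_0}$ to $c|_{v_j}$ if all its edges are light and neither $(v_0,v_1)$ nor $(v_j,v_{j-1})$ is blocked.

\emph{Choosing the routes.} Choose $h=O(\log m)$ so that, from time $h$ on, all transition probabilities of the lazy walk on $G$ lie in $[1/(2m),2/m]$. For each $s$ and each $i\in[\Delta]$, sample $\lceil\log D\rceil$ independent routes as follows. The first edge is the $i$th edge at $s$, and the last is the $i$th edge at $\pi(s)$. Join them by a lazy walk of length $2h$ conditioned on its endpoints, with the idle steps deleted. This gives $R=\Delta\lceil\log D\rceil$ routes for each $s$.

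Each half of a conditioned walk has law at most four times that of a free walk from its endpoint. Over all routes, both endpoints are equidistributed on $\cV$. So the middle parts use a given edge at most $M=8hmR/D=16h\lceil\log D\rceil$ times in expectation. Each route contributes at most $2h$ uses. By the Chernoff bound, the count exceeds $2M$ with probability at most $\exp(-M/(6h))<1/(2D)$. Fix routes for which no count exceeds $2M$. This condition can be checked and does not involve $c$.

By Lemma~\ref{lem:light}, the fraction of routes that contain an edge that is not light is at most $(16h+2)\cdot O(q^{-1/2})\le\eps$. At most a $16\eps$ fraction have a blocked end. Let $T_s$ be the majority over the $R$ routes from $s$. It fails for at most a $34\eps$ fraction of the vertices $s$.
\end{proof}

All the circuits $T_s$ can be evaluated, on $O(k)$ inputs each, with $k\lg^2k\cdot q^{O(1)}$ row operations. Give every gate a lane, use $O(k)$ rows for the inputs, and proceed by depth. For a gate $\tau_{uv}$, copy the list $\cY_v$ to its lane and perform a lookup keyed by the symbol on $uv$. For a majority gate, compare its inputs pairwise.

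\subsection{Assembling the Words}

\begin{lem}\label{lem:link}
If $\eps$ is a small enough absolute constant, there is a deterministic procedure \textnormal{\textsc{Link}} that takes the lists $\cY_v$ and returns $O(k)$ words, such that every $\eps$-isolated word differs from one of them on at most $D/10$ edges. It uses $k\lg^2k\cdot q^{O(1)}$ row operations.
\end{lem}
\begin{proof}
Let $P$ be the power of two with $m\le P<2m$. Create $P$ \emph{slots}, and place one or two at each vertex. At level $j$, for $0\le j\le\log P$, divide the slots into \emph{blocks} of $2^j$ consecutive slots. A \emph{tuple} on a block gives each of its slots a value in $\cY_v\cup\{\bot\}$, where $v$ is the vertex of the slot. Each block will receive a list of at most $4k$ tuples. At level $0$ this list is $\cY_v$.

A \emph{request} is an ordered pair of slots, a source and a target. Consider a family of requests in which each slot is a source at most twice and a target at most once. On the vertices, it forms a bipartite multigraph of degree at most four, so it is covered by four permutations. Lemma~\ref{lem:route} then provides a function $T_{a\to a'}$ for each request $(a,a')$. For a given $\eps$-isolated word, at most $136\eps P$ of these functions \emph{fail} to map the record of the word at the source to its record at the target.

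We pass from level $j$ to level $j+1$ in two steps. Put $s=2^j$.

\emph{Extension.} The \emph{children} of block number $x$ at level $j+1$ are the blocks numbered $\pi_1(x),\dots,\pi_d(x)$ at level $j$, where the permutations act on $[P/s]$. For each child and each tuple $t'$ in its list, form a tuple $t$ on the parent by
\[
t_a=\operatorname*{majority}_{1\le i\le d}\ T_{a_i\to a}(t'_{a_i}),\qquad a_i=\pi_i(a\bmod s),\quad a\in[2s].
\]
Here $a_i$ is a slot of the child and $a$ is a slot of the parent. Over the whole level this uses $d^2$ families of requests. Each parent gets at most $4dk$ tuples.

\emph{Pruning.} We use $d$ more families, formed by the requests $(a,\pi_i(a))$ inside each parent. The \emph{core} of a tuple $t$ is the largest set $\cX\subseteq[2s]$ such that every $a\in\cX$ has at least $0.9d$ indices $i$ with
\begin{equation}\label{eq:core}
\pi_i(a)\in\cX\quad\text{and}\quad t_{\pi_i(a)}=T_{a\to\pi_i(a)}(t_a).
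\end{equation}
It is well defined because such sets are closed under union. Discard the tuples with empty core. Call two of the others \emph{equivalent} if they agree at some slot that lies in both cores.

If $a$ is such a slot, then at least $0.8d$ indices satisfy~\eqref{eq:core} for both tuples, and for these indices $\pi_i(a)$ is again such a slot. By Lemma~\ref{lem:sample}(2), the set of these slots has density at least $0.79$. Two sets of this density intersect, so the relation is transitive. We keep the first tuple of each class.

By Lemma~\ref{lem:sample}(2), a nonempty core contains more than half of the slots. Two retained tuples have different values at every slot common to their cores. A slot has at most $k+1$ possible values, so at most $2(k+1)\le4k$ tuples are retained.

\emph{Correctness.} Fix an $\eps$-isolated word $c$. A tuple is \emph{wrong} at a slot if its value there is not the record of $c$. Call a block \emph{successful} if some tuple in its list is wrong on at most $1/4$ of its slots. We claim that at every level at least $9/10$ of the blocks are successful. At level $0$, at most a $2\eps$ fraction are not.

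Assume the claim at level $j$. Say that a slot is \emph{hit} if it is the target of a failed extension request or the source of a failed pruning request. A parent is \emph{clean} if at most a $10^{-4}$ fraction of its slots are hit. The fraction of parents that are not clean is at most $10^4\cdot136\eps(d^2+d)$, and we choose $\eps$ to make this at most $1/20$. By Lemma~\ref{lem:sample}(1), fewer than $1/20$ of the parents have no successful child. It remains to show that a clean parent with a successful child is successful.

Let $t'$ witness the success of the child, and let $t$ be its extension. By Lemma~\ref{lem:sample}(1) with $\rho=1/4$, the slots $a$ for which $t'$ is wrong at half or more of $a_1,\dots,a_d$ have density at most $4\cdot10^{-4}$. At every other slot that is not hit, $t$ is correct. So the set $\cZ_0$ of slots that are hit or at which $t$ is wrong has density at most $5\cdot10^{-4}$.

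Define an increasing sequence of sets by
\[
\cZ_{h+1}=\cZ_0\cup\{a:\pi_i(a)\in\cZ_h\text{ for more than }d/10\text{ indices }i\}.
\]
If $\cZ_h$ has density at most $0.01$, then $\cZ_{h+1}$ has density at most $5\cdot10^{-4}+10^{-6}/0.09^2<0.01$. The complement of the limit is therefore nonempty. On this complement $t$ is correct and no pruning request fails, so it satisfies the condition that defines the core. Hence $t$ has a nonempty core. The retained tuple of its class is wrong on at most a $0.21+5\cdot10^{-4}<1/4$ fraction of the slots. This proves the claim.

The last level has a single block. By the bounds above, it is clean and has a successful child. So one of its at most $4dk$ tuples before pruning is wrong on at most $10^{-3}m$ slots. Convert each of these tuples to a word by reading the symbol of each edge from a fixed slot at one of its endpoints, and using any symbol if that slot holds $\bot$. One of the resulting words differs from $c$ on at most $10^{-3}m\Delta<D/10$ edges.

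\emph{Cost.} There are $O(\log m)$ levels. At each level, one row holds one tuple from every block. Extension and the equality tests in~\eqref{eq:core} need $O(1)$ evaluations of the circuits from Lemma~\ref{lem:route} on $O(k)$ rows. The cores of all tuples in a row are a fixed function of the $dP\le2dm$ test results.

To prune, sort each lane and mark every core entry whose value occurs in that lane as a core entry of an earlier row. A tuple is discarded exactly when its core is empty or one of its slots is marked. This is again a fixed function of flag bits. A stable sort on the discard flag acts in the same way on all lanes of a block, and brings the retained tuples to the first $4k$ rows.
\end{proof}

\section{Code Construction and Decoding}\label{sec:code}

By rounding up and deleting columns, we may assume that $N=2^n$ and $K$ are powers of two. We may also assume that $N$ exceeds any given constant. Take $\eps$ from Lemma~\ref{lem:link}, and put $\eta=\eps/16$ and $g_0=\lceil256/\eta^2\rceil$. Then choose a sufficiently large constant $\mu_0$ and set
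\[
\mu=\max\Big\{\mu_0,\ \min\Big\{K^2,\frac n{8\log K}\Big\}\Big\}.
\]
Let $q$ be a prime between $\log^3\mu$ and $2\log^3\mu$, so that $q=O(\ell^3)$. Let $G$ be the largest graph from Theorem~\ref{thm:hdx} with $D\le\mu$. For large $\mu_0$ this graph exists, it has $D\ge\mu/(2q^8)$, and it meets the assumption on $q$ in Section~\ref{sec:link}. Define
\[
\sigma_0=\Big\lfloor\frac n{2D}\Big\rfloor,\qquad g=g_0\Big\lceil\frac{D\log K}n\Big\rceil,\qquad\sigma=g\sigma_0,\qquad b=(\Delta+1)\sigma,
\]
and let $\Sigma=\{0,1\}^\sigma$ and $\F=\F_{2^b}$. We have $2^{\sigma_0}\ge D$. Indeed, if $\mu>\mu_0$ then $\sigma_0\ge4\log K$ and $D\le K^2$, and otherwise $D$ is bounded while $n$ is large. Also $D\log K\le\mu_0n$, so $g=O(1)$. It follows that
\begin{equation}\label{eq:sigma}
\frac{g_0}4\max\Big\{\frac nD,\log K\Big\}\le\sigma\le g_0\Big(\frac nD+\log K\Big)\qquad\text{and}\qquad mb\le4D\sigma=O(n).
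\end{equation}

The decoder distinguishes two cases.
\begin{itemize}
\item We say that $K$ is \emph{large} if $\mu\ge n/(8\log K)$. Then $n/D\le16q^8\log K$, so $b\le\ell^{O(1)}\log K$.
\item Otherwise $K$ is \emph{small}. Then $K\le\sqrt\mu$ and $\log K\le n/D$, so $2Kb\le8g_0(\Delta+1)q^8n/\sqrt\mu\le n/2$ by the choice of $\mu_0$.
\end{itemize}

We give each $i\in[N]$ a \emph{label} $C(i)\in\Sigma^\cE$. Put $D_0=\lfloor D/4\rfloor$, and identify the edges with distinct points of $\F_{2^{\sigma_0}}$. Take $g$ polynomials of degree less than $2D_0$ over this field. Their upper $D_0$ coefficients, which hold $D_0\sigma\ge n$ bits in total, spell out $i$. Their lower $D_0$ coefficients are uniformly random, independently for each $i$. The symbol of $C(i)$ on an edge consists of the $g$ values at that point. Any $D_0$ symbols of a label are independent and uniform. Moreover, Reed--Solomon decoding recovers $i$ from any word that differs from $C(i)$ on at most $D/10$ edges.

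The labels form a lossless expander with one layer for each edge of $G$.

\begin{lem}\label{lem:labels}
With probability at least $1-1/N$, every $\cS\subseteq[N]$ with $|\cS|\le2K$ satisfies
\begin{equation}\label{eq:expand}
\sum_{uv\in\cE}\big|\{C(i)_{uv}:i\in\cS\}\big|\ge(1-\eta)D|\cS|.
\end{equation}
\end{lem}
\begin{proof}
Reveal the labels of a set $\cS$ of size $s$ one at a time. Call a label bad if it repeats an earlier symbol on at least $\lceil\eta D/2\rceil\le D_0$ edges. By~\eqref{eq:sigma}, $\sigma\ge2\log(2K)$ and $\sigma\ge8/\eta$. Whatever the earlier labels are, the next one is therefore bad with probability at most
\[
2^D(2K/2^\sigma)^{\eta D/2}\le2^{-\eta\sigma D/8}\le N^{-g_0\eta/32}.
\]
The probability of at least $\eta s/2$ bad labels is then at most $2^sN^{-4s}$. If there are fewer, \eqref{eq:expand} holds. A union bound over the at most $N^s$ sets of each size $s$ completes the proof.
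\end{proof}

Fix labels that satisfy~\eqref{eq:expand}, and store them in a table of $O(N)$ words. Identify $\F$ with $\{0,1\}^b$ through a basis $\beta_1,\dots,\beta_b$, and let $U_j$ be the span of $\beta_1,\dots,\beta_j$. We regard a record as an element of $\F\setminus U_{b-1}$ by appending $\sigma$ ones to it. The parity-check matrix $H$ maps a vector with support $\cS$ to the bits of the field elements
\begin{equation}\label{eq:syndrome}
s_v(z)=\sum_{i\in\cS}\frac1{z-C(i)|_v},\qquad v\in\cV,\quad z\in U_{\lg K}.
\end{equation}
This map is $\F_2$-linear, and it has $2Kmb=O(K\log N)$ output bits. We store the syndrome as $2K$ rows, one for each $z$, with a lane for each $v$.

\begin{lem}\label{lem:rows}
A row operation takes time $\ell^{O(1)}$. So does recovering $i$ from a word that differs from $C(i)$ on at most $D/10$ edges.
\end{lem}
\begin{proof}
By~\eqref{eq:sigma}, a row has $n\ell^{O(1)}$ bits. A fixed function of at most $n/2$ bits can be read from a table with $\sqrt N$ entries. This covers functions of flag bits, since $2dm=4dD/\Delta\le n/2$. To evaluate an affine or bilinear map, cut its arguments into pieces of at most $n/4$ bits, and add up the table entries for the pieces or pairs of pieces.

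Consider next an instruction executed in all lanes. If its operands in one lane occupy at most $n/2$ bits, one table access handles a group of lanes with $\Omega(n)$ bits. Otherwise there are only $\ell^{O(1)}$ lanes, and we treat them one at a time. Integer operations and selection are then immediate, and multiplication in $\F$ is bilinear. The subfield $\F_{2^{\sigma_0}}$ has at most $\sqrt N$ elements, and $\F$ has degree $(\Delta+1)g=\ell^{O(1)}$ over it. To invert an element, we multiply its other conjugates, which are linear functions of it, and divide by its norm using a table for the subfield.

Finally, each of the $g$ Reed--Solomon components of a word has $D\sigma_0\le n/2$ bits, and is decoded by a table.
\end{proof}

Our algorithms use only $n^{O(1)}$ different tables of this kind, so the total table size remains $O(N)$ words. The graph, the routes, the labels, and the tables can all be produced in time polynomial in $N$. For the routes, $O(n)$ trials make the failure probability negligible next to the slack in the union bound of Lemma~\ref{lem:labels}.

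\subsection{Syndrome Decoding}

As in~\cite{BGIKS,CR}, the decoder repeatedly halves a bound $k$ on the size of the residual support $\cS$. A round reads only the values $s_v(z)$ with $z\in U_{\lg k}$, so the costs of the rounds decrease geometrically.

Let $\cR_v$ be the set of records that occur an odd number of times among the $C(i)|_v$ with $i\in\cS$. Then $|\cR_v|\le k$ and $s_v(z)=\sum_{\alpha\in\cR_v}1/(z-\alpha)$. Algorithm~\ref{alg:decode} calls a procedure \textsc{Records}, which must return sets with
\begin{equation}\label{eq:records}
\cY_v\subseteq\cR_v\quad\text{for all }v,\qquad\sum_v|\cR_v\setminus\cY_v|\le\eta km.
\end{equation}
Our two decoders differ only in how they implement it.

\begin{algorithm}[h]
\caption{Syndrome decoder}\label{alg:decode}
\begin{algorithmic}[1]
\For{$k=K,K/2,\dots,1$}
\State $(\cY_v)_v\gets\textsc{Records}\big(s_v(z):v\in\cV,\ z\in U_{\lg k}\big)$
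\State Decode each word returned by $\textsc{Link}((\cY_v)_v)$ to a position, dropping failures and duplicates
\State $\cT_k\gets$ those positions $i$ for which $C(i)|_v\in\cY_v$ at more than $m/2$ vertices
\State Subtract the syndrome of $\cT_k$ from $s_v(z)$, for all $v$ and all $z\in U_{\lg k}$
\EndFor
\State Output the symmetric difference of the sets $\cT_k$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:round}
If $|\cS|\le k$ and~\eqref{eq:records} holds, then $|\cS\triangle\cT_k|\le k/2$. Apart from \textnormal{\textsc{Records}}, the round takes time $k\lg^2k\cdot\ell^{O(1)}$.
\end{lem}
\begin{proof}
We count the pairs $(i,uv)$ such that $i\in\cS$ and $uv$ is faulty for $C(i)$. By~\eqref{eq:expand}, there are at most $2\eta Dk$ pairs for which $i$ shares its symbol on $uv$ with another member of $\cS$. For any other pair, $C(i)|_u$ and $C(i)|_v$ belong to $i$ alone. They lie in $\cR_u$ and $\cR_v$, and no other record there has their symbol on $uv$. So the edge is faulty only if one of these two records is missing from its list. A missing record accounts for at most $\Delta$ such pairs, which gives at most $\eta km\Delta=2\eta Dk$ more. Hence all but at most $4\eta k/\eps=k/4$ members of $\cS$ have $\eps$-isolated labels. These positions are found in Line 3 by Lemma~\ref{lem:link}, and they pass the test in Line 4.

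Next, the label of a position in $\cT_k\setminus\cS$ repeats the symbol of a member of $\cS$ on at least $D/2$ edges. Take any $t\le k$ such positions, and apply~\eqref{eq:expand} to their union with $\cS$. This gives $tD/2\le2\eta Dk$, so $t\le4\eta k\le k/4$. In particular $t=k$ is impossible, and therefore $|\cT_k\setminus\cS|\le k/4$.

Line 3 costs one call to \textsc{Link}, the decoding of $O(k)$ words, and a sort. Line 4 is a lookup in every lane followed by a count of flags. Line 5 is Lemma~\ref{lem:poly}(2), run at most twice in every lane. The time bound follows from Lemma~\ref{lem:rows}.
\end{proof}

Both versions of \textsc{Records} start by solving the key equation. We use Welch--Berlekamp interpolation with the divide-and-conquer scheme of~\cite{BL}, arranged to be oblivious. For the moment we fix a vertex and omit it from the notation. Put $\Lambda(X)=\prod_{\alpha\in\cR}(X-\alpha)$, so that $s=\Lambda'/\Lambda$.

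\begin{lem}\label{lem:key}
Given $s$ on $U_{\lg k}$, an oblivious program with $O(k\lg^2k)$ instructions finds $|\cR|$ and the values on $U_{\lg k}$ of $\gamma\Lambda$ and $\gamma\Lambda'$, for some $\gamma\ne0$.
\end{lem}
\begin{proof}
Give a pair of polynomials $(B,A)$ the weight $\max\{\deg B,1+\deg A\}$. We process the $2k$ points one at a time. We maintain a basis $r_1,r_2$ of the $\F[X]$-module of pairs whose \emph{residual} $A(z)-s(z)B(z)$ vanishes at all processed points, together with counters $d_1,d_2$ that bound the weights of $r_1,r_2$. Initially the basis is $(1,0),(0,1)$ and the counters are $0,1$. The determinant of the basis will always be the product of $X-z$ over the processed points.

At a new point $z$ the determinant is nonzero, so the two residuals are not both zero. Among the basis vectors with nonzero residual, choose $r_p$ with the least counter. Subtract a scalar multiple of $r_p$ from the other vector to cancel its residual. Then multiply $r_p$ by $X-z$ and increase $d_p$ by one. All the invariants are preserved.

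At the end $d_1+d_2=2k+1$, so the basis vector $(B,A)$ with the smaller counter has weight at most $k$. The polynomial $A\Lambda-B\Lambda'$ has degree less than $2k$ and vanishes on $U_{\lg k}$, so it is zero. Since $\Lambda$ and $\Lambda'$ are coprime, $(B,A)$ is a polynomial multiple of $(\Lambda,\Lambda')$. The latter pair lies in the module and the former belongs to a basis, so the multiplier is a nonzero constant. The determinant has degree $2k$, which forces the two weights to sum to at least $2k+1$. Thus the counters equal the weights, and the smaller one is $|\cR|$.

To carry this out quickly, we recurse over cosets of the spaces $U_j$. A call on a coset of $U_j$ receives the counters and the residuals of the current basis on that coset. It returns the new counters and the $2\times2$ transition matrix. The entries of this matrix have degree at most $2^j$, and are represented by their values on $U_{j+1}$. The call processes the first half of the coset, evaluates the resulting matrix on the second half by Lemma~\ref{lem:poly}(1), and updates the residuals there. It then processes the second half, extends both matrices to $U_{j+1}$, and multiplies them pointwise. The work outside the two recursive calls is $O(j2^j)$. The only decision that depends on the data is the choice of $p$ at a leaf, which takes $O(1)$ comparisons and selections.
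\end{proof}

In particular, the values of $s$ on $U_{\lg k}$ determine $\cR$. This is all we need when $K$ is small.

\begin{lem}\label{lem:small}
If $K$ is small, all the sets $\cR_v$ can be found deterministically in time $k\lg k\cdot\ell^{O(1)}$.
\end{lem}
\begin{proof}
Pad the number of lanes to a multiple of $2k$, which adds at most $n/2$ bits to a row. View the $2k$ input rows as a sequence of $2k\times2k$ matrices. Transpose all these matrices by recursively exchanging off-diagonal quadrants. This takes $\lg k$ stages of $O(k)$ row operations. The values for one vertex now occupy $2kb\le n/2$ consecutive bits of one row. A table replaces them by the padded list $\cR_v$, and each access can treat $\Omega(n)$ bits. Transposing again restores one lane per vertex.
\end{proof}

For large $K$ we find the roots of $\Lambda$ by additive Graeffe transforms, following the ideas of~\cite{Pet,GHL15,GHL16}. Define $\F_2$-linear maps on $\F$ by letting $L_0$ be the identity and setting
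\[
\gamma_j=L_{j-1}(\beta_j),\qquad Q_j(X)=X^2+\gamma_jX,\qquad L_j=Q_j\circ L_{j-1}.
\]
By induction, $\gamma_j\ne0$ and $\ker L_j=U_j$. Suppose that $B_0$ is a nonzero scalar multiple of a product of at most $k$ factors $X-a$. Define $B_j$ by
\begin{equation}\label{eq:graeffe}
B_j(Q_j(X))=B_{j-1}(X)\,B_{j-1}(X+\gamma_j).
\end{equation}
Since $(X-a)(X+\gamma_j-a)=Q_j(X)-Q_j(a)$, the roots of $B_j$ are the elements $L_j(a)$, counted with multiplicity.

Fix $\kappa$ with $\lg k\le\kappa<b$, and represent $B_j$ by its values on the $\kappa$-dimensional space $L_j(U_{j+\kappa})$. To compute them, extend $B_{j-1}$ to $L_{j-1}(U_{j+\kappa})$ by Lemma~\ref{lem:poly}(1), and multiply values in pairs. One step takes $O(\kappa2^\kappa)$ instructions. After $b-\kappa$ steps the domain is the whole image of $L_{b-\kappa}$, which contains every root.

\subsubsection{A Deterministic Algorithm}

\begin{lem}\label{lem:detroots}
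Given $s$ on $U_{\lg k}$, an oblivious program with $O(bk\lg^2k)$ instructions lists $\cR$.
\end{lem}
\begin{proof}
Take $\kappa=\lg k$ and $B_0=\gamma\Lambda$ from Lemma~\ref{lem:key}, and compute $B_1,\dots,B_{b-\kappa}$. Let $\cA_j$ be the set obtained from $\cR$ by setting the first $j$ bits of each element to zero. An element $a$ whose first $j$ bits are zero lies in $\cA_j$ if and only if $B_j(L_j(a))=0$. We can thus read $\cA_{b-\kappa}$ from the values of the last polynomial.

Given $\cA_j$, the members of $\cA_{j-1}$ are among the at most $2k$ elements $a$ and $a+\beta_j$ with $a\in\cA_j$. We test them by Lemma~\ref{lem:poly}(3), and sort the survivors into $k$ registers. Each such step takes $O(k\lg^2k)$ instructions. After fewer than $b$ steps we reach $\cA_0=\cR$.
\end{proof}

\begin{thm}\label{thm:det}
On input $He$ for a $K$-sparse vector $e$, Algorithm~\ref{alg:decode} can be implemented deterministically to return the support of $e$ in time $K\log^3K\cdot\ell^{O(1)}$. In particular, its running time is $K(\log K)^{O(1)}$ for every $N$.
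\end{thm}
\begin{proof}
If $K$ is small, implement \textsc{Records} by Lemma~\ref{lem:small}. Otherwise run the program of Lemma~\ref{lem:detroots} in all lanes at once. In this case $b\le\ell^{O(1)}\log K$, so by Lemma~\ref{lem:rows} it takes time $k\lg^2k\cdot\log K\cdot\ell^{O(1)}$. Either way $\cY_v=\cR_v$. By Lemma~\ref{lem:round}, the residual support has size at most $k$ at the start of round $k$, and it is empty after the last round. Summing the costs over $k=K,K/2,\dots,1$ gives the bound. The final symmetric difference needs one sort of $O(K)$ integers.
\end{proof}

\subsubsection{A Randomized Algorithm}

Condition~\eqref{eq:records} allows us to miss a few records. After a random rescaling, most roots remain simple under all the transforms. We can then read them off at the end and skip the descent in Lemma~\ref{lem:detroots}. This is an additive form of the tangent Graeffe method~\cite{GHL15}.

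\begin{lem}\label{lem:randroots}
Given $s$ on $U_{\lg k}$ and a uniformly random $\rho\in\F\setminus\{0\}$, an oblivious program with $O(bk\lg k)$ instructions returns $|\cR|$ and a set $\cY\subseteq\cR$ with $\mathbb E|\cR\setminus\cY|\le\eta k/2$.
\end{lem}
\begin{proof}
Take $\kappa=\lceil\log(2k/\eta)\rceil$, which is less than $b$ by~\eqref{eq:sigma}. Use Lemmas~\ref{lem:key} and~\ref{lem:poly}(3) to evaluate
\[
B_0(X)=\gamma\Lambda(\rho X),\qquad A_0(X)=\gamma\rho\Lambda'(\rho X),\qquad E_0(X)=XA_0(X)
\]
on $U_\kappa$. With $a$ ranging over $\rho^{-1}\cR$, we have $A_0/B_0=\sum_a1/(X-a)$, and $E_0/B_0$ equals $\sum_aa/(X-a)$ plus a constant. Alongside~\eqref{eq:graeffe}, define
\[
A_j(Q_j(X))=A_{j-1}(X)B_{j-1}(X+\gamma_j)+A_{j-1}(X+\gamma_j)B_{j-1}(X),
\]
and define $E_j$ in the same way. The right side is invariant under $X\mapsto X+\gamma_j$, so it is a polynomial in $Q_j(X)$, of degree at most $k$. We can therefore compute $A_j$ and $E_j$ as we compute $B_j$.

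Each step adds a rational function to its shift by $\gamma_j$. This cancels constants, and turns $1/(X-a)$ into $\gamma_j/(Q_j(X)-Q_j(a))$. Write $A,B,E,L$ for the objects with index $b-\kappa$, and put $\delta=\gamma_1\cdots\gamma_{b-\kappa}\ne0$. Then
\[
\frac{A(Y)}{B(Y)}=\delta\sum_a\frac1{Y-L(a)},\qquad\frac{E(Y)}{B(Y)}=\delta\sum_a\frac a{Y-L(a)}.
\]
At a multiple root $y$ of $B$ we have $A(y)=0$, because $A/B$ has only simple poles. At a simple root $y=L(a)$ we have $A(y)\ne0$ and $a=E(y)/A(y)$. We output $\rho E(y)/A(y)$ for every $y$ in the final domain with $B(y)=0\ne A(y)$.

A record $\alpha$ is missed only if $(\alpha-\alpha')/\rho\in U_{b-\kappa}$ for some other $\alpha'\in\cR$. This has probability at most $k2^{-\kappa}\le\eta/2$. The transforms take $O(bk\lg k)$ instructions. The remaining steps take $O(k\lg^2k)$, which is no larger.
\end{proof}

\begin{thm}\label{thm:rand}
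On input $He$ for a $K$-sparse vector $e$, Algorithm~\ref{alg:decode} has a randomized implementation that always returns the support of $e$ and takes expected time $K\log^2K\cdot\ell^{O(1)}$.
\end{thm}
\begin{proof}
For small $K$, use Lemma~\ref{lem:small}. For large $K$, run the program of Lemma~\ref{lem:randroots} in all lanes with the same $\rho$. By Markov's inequality, \eqref{eq:records} holds with probability at least $1/2$. We can test whether it holds by adding the counters $|\cR_v|-|\cY_v|$ across the lanes, with $O(\log m)$ row operations. We repeat with a fresh $\rho$ until it does. Since $b\le\ell^{O(1)}\log K$, round $k$ takes expected time $k\lg k\cdot\log K\cdot\ell^{O(1)}$. We conclude as in Theorem~\ref{thm:det}.
\end{proof}

Together with the construction of $H$, Theorems~\ref{thm:det} and~\ref{thm:rand} prove Theorem~\ref{thm:main}.

\subsection{Full Decoding}

When the input is the corrupted codeword, the cost per received bit is also independent of $N$.

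\begin{coro}
Given a vector within distance $K$ of $\ker H$, the error positions can be found with zero error in expected time $N\log^2K\cdot\ell^{O(1)}$, and deterministically in time $(N+K\log K)\log^2K\cdot\ell^{O(1)}$.
\end{coro}
\begin{proof}
Split the coordinates into $N/K$ groups of size $K$. By Lemmas~\ref{lem:poly}(2) and~\ref{lem:rows}, with the received bits as coefficients, the contribution of one group to~\eqref{eq:syndrome} can be computed in time $K\log^2K\cdot\ell^{O(1)}$. Add the contributions and apply Theorem~\ref{thm:rand} or Theorem~\ref{thm:det}.
\end{proof}

\end{document}
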